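# Large Superpositions of Point Processes Are Asymptotically Hawkes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes with a shared kernel are closed under superposition. We show that they also attract other point processes under this operation. If the conditional intensity of a point process satisfies one second-moment condition, then the superposition of $M$ independent copies approaches a rectified linear Hawkes process in total variation, with a kernel that does not depend on $M$. For heterogeneous bounded sources, including finite-memory, Markov-modulated and many renewal processes, the squared Hellinger distance on a horizon $T$ is $O(T/M)$, and this order is optimal. The Hawkes description thus holds for $o(M^2)$ events, whereas the classical Poisson description can fail after order $M$ events.

## 1 Introduction

The superposition of temporal point processes $N^1,\dots,N^M$ is the process $N=\sum_m N^m$ that records all their events and forgets the sources. Pooled spike trains, packet traffic and aggregated purchases have this form. By the Palm–Khintchine theorem, a large superposition is nearly Poisson on windows of length of order $1/M$. On the time scale of the sources this approximation generally fails, and the exact likelihood is a sum over all assignments of events to sources. Xu et al. (2018a) observed that Hawkes processes with a shared kernel avoid this difficulty, since their superposition is again Hawkes. They asked what benefits superposition can bring to learning, and left other source models and likelihood theory for future work. *What is the law of a large superposition when the sources are not Hawkes? Can its likelihood be written down?*

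We show that the answer is a Hawkes process. Superposition makes the Hawkes model correct even when it is wrong for every source. Theorem 3.3 proves convergence in total variation for identically distributed sources, with no Markov, smoothness or mixing assumption. Theorem 3.6 gives the rate $T/M$ for heterogeneous sources that can forget their past. Theorem 3.7 gives a matching lower bound against all Hawkes processes. Consequently, inference from superposed data can use a Hawkes likelihood, and it depends on the sources only through their first two moments (Corollary 3.8).

## 2 Related work

### 2.1 Superposed point processes

Poisson limits for sparse superpositions are classical (Cox and Smith, 1954; Grigelionis, 1963), and Stein's method provides error bounds (Chen and Xia, 2011). Their failure on longer windows is well known in queueing (Albin, 1984; Sriram and Whitt, 1986) and in neuroscience (Lindner, 2006). Gaussian limits describe the rescaled counts there (Whitt, 1985), but not the individual events. The closest result known to us is that of Cong et al. (2020), who approximate superpositions of i.i.d. finite point processes with an error that vanishes as $M$ grows. Their metrics are of Wasserstein type and do not control likelihoods. Xu et al. (2018a,b) use exact closure, which requires Hawkes sources with a common kernel.

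### 2.2 Hawkes processes

Hawkes (1971) noted that a self-exciting process and a doubly stochastic process can share their second-order statistics. Least-squares and Wiener–Hopf estimation rely on those statistics (Bacry and Muzy, 2016; Eichler et al., 2017). Sinzger-D'Angelo et al. (2024) use optimal linear filtering to construct Hawkes approximations with the correct second moments, and Jung and Lee (2026) study the spurious excitation in such predictors. Our approximating process is this known linear predictor. What is new is that, after superposition, it captures the entire law. Petrillo (2026) treats the different question of exact equality between Hawkes and Cox laws.

### 2.3 Origins of the methods

Our strategy follows the information-theoretic central limit theorem, where the score of a sum is a conditional expectation that becomes linear (Barron, 1986). Johnson and Barron (2004) obtain rates from a Poincaré inequality and lower bounds from skewness. Johnson (2020) uses the Hoeffding decomposition for the same purpose. Here conditional intensities replace scores, and the summands are point configurations. Lemma 3.1 is a version of standard Hellinger-process bounds (Jacod and Shiryaev, 2003, Chapter V). Lemma 3.5 adapts the bisection argument of Cancrini et al. (2008) for the East model.

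## 3 Superposed Point Processes

### 3.1 Hawkes processes as linear predictors

An event is a pair $z=(t,d)\in\mathcal Z=(0,T]\times\{1,\dots,D\}$, and $dz$ is Lebesgue measure times counting measure. A sequence $x$ is a finite set of events with distinct times. We write $x+y$ for union, $x_{<t}$ for the events before time $t$, and $x(f)=\sum_{z\in x}f(z)$. The measure $\nu$ gives mass one to $\emptyset$ and equals $dz_1\cdots dz_k/k!$ on sequences of length $k$. The $L^2$ norm of a random variable is $\|\cdot\|$, and the norm of $L^2(dz)$ is $\|\cdot\|_2$.

A point process is *regular* if it is almost surely finite and has a conditional intensity $\lambda(z,x)$, a measurable function of $z$ and $x_{<t}$. Its law then has $\nu$-density

$$p(x)=\prod_{z\in x}\lambda(z,x)\,\exp\Big(-\int\lambda(z,x)\,dz\Big).\tag{1}$$

For any nonnegative $\lambda$ of this kind, (1) is a sub-probability density. Any missing mass is assigned to an extra outcome, explosion. The Hawkes process $HP(\mu,\phi)$ has intensity $A_+=\max(A,0)$, where

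$$A(z,x)=\mu(z)+\sum_{z'\in x_{<t}}\phi(z,z').\tag{2}$$

Here $\mu$ and $\phi$ are real measurable functions. Negative kernels are needed for refractory sources, and shift invariance is not imposed.

For independent regular sources with intensities $\lambda^m$, the superposition $N$ has intensity

$$\lambda(z)=\mathbb E\Big[\sum_m\lambda^m(z)\,\Big|\,N_{<t}\Big]\quad\text{for a.e. }z\tag{3}$$

(Brémaud, 1981, Chapter II). We call $HP(\mu,\phi)$ the *least-squares Hawkes process* of $N$ if, for a.e. $z$, $A(z)=A(z,N)$ minimizes $\|\lambda(z)-A'\|$ among all square-integrable variables $A'=c+N_{<t}(q)$, with $c$ real and $q$ measurable.

For a regular law $P$ with density $p$ and a law $Q$ with density $p'$, put $H^2(P,Q)=1-\int\sqrt{pp'}\,d\nu$. Their total variation distance is at most $\sqrt2\,H$.

**Lemma 3.1.** *Let $P$ and $Q$ have intensities $\lambda$ and $\lambda'$, and let $h=\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2dz$, evaluated at a sample from $P$. Then*

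$$\tfrac1{10}\,\mathbb E[1\wedge h]\le H^2(P,Q)\le10\,\mathbb Eh.$$

*Proof.* Let $p_t,p'_t,h_t$ be the same expressions on $(0,t]$, and put $\zeta_t=\sqrt{p'_t/p_t}$. Then $H^2=1-\mathbb E\zeta_T$ and $\mathbb E(1-\zeta_T)^2\le2H^2$.

On $\{h=\infty\}$ we have $\zeta_T=0$. Elsewhere $p\,\zeta_Te^h$ is (1) with intensity $\sqrt{\lambda\lambda'}$, so its integral is at most one. Hence $\mathbb E[\zeta_T(e^h-1);h<\infty]\le H^2$, and

$$\mathbb E[1\wedge h]\le2H^2+\mathbb P(\zeta_T<\tfrac12)\le10H^2.$$

For the upper bound, assume $\mathbb Eh<\infty$. By the product rule, $\zeta^2$ is a nonnegative supermartingale and $\zeta_t+\int_0^t\zeta_s\,dh_s$ is a local martingale. Thus $\mathbb E\zeta_\tau^2\le1$ for all stopping times $\tau\le T$, and localization gives $1-\mathbb E\zeta_\tau=\mathbb E\int_0^\tau\zeta\,dh$. Let $\tau$ be the first time that $\zeta\ge2$, or $T$ if there is none. Then $1-\mathbb E\zeta_\tau\le2\mathbb Eh$ and $\mathbb E(\zeta_\tau-1)^2\le4\mathbb Eh$. Since $y\le2(y-1)^2$ for $y\ge2$,

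$$H^2\le1-\mathbb E\zeta_\tau+\mathbb E[\zeta_\tau;\zeta_\tau\ge2]\le10\,\mathbb Eh.\qquad\square$$

Write $\Lambda(z)=\mathbb E\lambda(z)$ and $\Delta(z)=\|\lambda(z)-A(z)\|$. The quantity $(\sqrt\lambda-\sqrt{A_+})^2$ is bounded by both $(\lambda-A)^2/\lambda$ and $|\lambda-A|$. Using the first bound on $\{\lambda\ge\Lambda/2\}$ and the second elsewhere gives

$$\mathbb E\big(\sqrt\lambda-\sqrt{A_+}\big)^2\le\frac{2\Delta^2}{\Lambda}+\Delta\,\mathbb P(\lambda<\Lambda/2)^{1/2}.\tag{4}$$

Since $\Lambda$ has order $M$, the immediate bound $\Delta^2=O(M)$ gives no convergence. We must show that the conditioning in (3) removes the nonlinear part of $\sum_m\lambda^m$.

### 3.2 Hawkes processes from superposition

The first step identifies the statistics of the sources whose totals can be read from the superposition.

**Lemma 3.2.** *Let $X^1,X^2,\dots$ be independent copies of a regular process $X$, and let $g$ be real and measurable. Suppose that for every $n$, $\sum_{i\le n}g(X^i)$ is almost surely a measurable function of $\sum_{i\le n}X^i$. Then $g(X)=c+X(q)$ almost surely, for some constant $c$ and measurable $q$.*

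*Proof.* Let $\mathcal S=\{p>0\}$, where $p$ is the density of $X$. Draw independent uniform events $U_1,U_2,\dots$ in $\mathcal Z$, and write $U_I=\{U_\alpha:\alpha\in I\}$ for finite $I$.

*Step 1: an exchange identity.* Suppose that $\sum_{i\le n}1_{I_i}=\sum_{i\le n}1_{J_i}$. We claim that almost surely, if all $U_{I_i}$ and $U_{J_i}$ lie in $\mathcal S$, then

$$\sum_{i\le n}g(U_{I_i})=\sum_{i\le n}g(U_{J_i}).\tag{5}$$

If the $I_i$ are disjoint, so are the $J_i$. Both tuples then have laws absolutely continuous with respect to $\nu^{\otimes n}$, and they have the same superposition. So (5) follows from the hypothesis.

In general, pair the occurrences of each index on the left with those on the right. Shift the time of each pair modulo $T$ by an independent uniform amount in $[-\eta,\eta]$. The disjoint case applies to the shifted events. Translation is continuous in measure, so the values of $g$ and $1_{\mathcal S}$ at each shifted sequence converge in probability to the unshifted values as $\eta\to0$. This proves (5).

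*Step 2: fixing the sample.* Add $k$ further independent uniform events $x=\{z_1,\dots,z_k\}$. Almost surely:

1. Identity (5) holds for all index families in the enlarged sample.
2. If $x\in\mathcal S$, each $z_j$ has a finite set $I$ with $U_I+z_j\in\mathcal S$.
3. Whenever $x\in\mathcal S$ and $U_{I_j}+z_j\in\mathcal S$ for all $j$, there are distinct $\alpha_1,\dots,\alpha_k\notin\bigcup_jI_j$ for which these $k+1$ memberships hold with $U_{\alpha_j}$ in place of $z_j$.

For the second property, Fubini's theorem shows that $\{y:y+z_j\in\mathcal S\}$ has positive measure for a.e. $x\in\mathcal S$. It therefore contains some $U_I$. For the third, fix $I_1,\dots,I_k$ and condition on the events they index. The set of $k$-tuples with the required memberships is either null, in which case it almost surely misses $(z_1,\dots,z_k)$, or it contains one of infinitely many independent $k$-tuples of the remaining $U_\alpha$.

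By Fubini's theorem, we can fix a realization of $(U_\alpha)$ for which all three properties hold for every $k$ and a.e. $x$.

*Step 3: the coefficients.* By (5), the assignment $(1,1_I)\mapsto g(U_I)$, defined when $U_I\in\mathcal S$, respects every integer linear relation. It therefore extends to a $\mathbb Q$-linear map. This gives real numbers $c,q_\alpha$ with $g(U_I)=c+\sum_{\alpha\in I}q_\alpha$ whenever $U_I\in\mathcal S$.

Let $I(z)$ be the first finite set, in a fixed enumeration, with $U_{I(z)}+z\in\mathcal S$. Define the measurable function

$$q(z)=g(U_{I(z)}+z)-c-\sum_{\alpha\in I(z)}q_\alpha,$$

with $q(z)=0$ if no such set exists. For a.e. $x\in\mathcal S$, put $y_j=U_{I(z_j)}$ and take $x^*=\{U_{\alpha_1},\dots,U_{\alpha_k}\}$ from the third property. The families $(x,(y_j+U_{\alpha_j})_j)$ and $(x^*,(y_j+z_j)_j)$ use the same events with the same multiplicities. Hence

$$g(x)=g(x^*)+\sum_j\big[g(y_j+z_j)-g(y_j+U_{\alpha_j})\big]=c+\sum_jq(z_j).\qquad\square$$

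**Theorem 3.3.** *Let $N^1,N^2,\dots$ be i.i.d. regular processes on $\mathcal Z$ with*

$$\int\frac{\mathbb E[\lambda^1(z)^2]}{\mathbb E[\lambda^1(z)]}\,dz<\infty\qquad(0/0=0).\tag{6}$$

*Let $P_M$ be the law of $N=\sum_{m\le M}N^m$. There are $\mu$ and $\phi$, independent of $M$, such that $HP(M\mu,\phi)$ is the least-squares Hawkes process of $N$ and*

$$H^2\big(P_M,\,HP(M\mu,\phi)\big)\longrightarrow0\qquad(M\to\infty).$$

*In particular, the total variation distance tends to zero.*

*Proof.* Fix $t$ and put $X^m=N^m_{<t}$. On $L^2(X^1)$ define the bounded operators

$$B_ng=\sum_{i\le n}g(X^i)-\mathbb E\Big[\sum_{i\le n}g(X^i)\,\Big|\,\sum_{i\le n}X^i\Big].$$

By Lemma 3.2, the space $\mathcal A_t$ of square-integrable variables $c+X^1(q)$ equals $\bigcap_n\ker B_n$. It is therefore closed, and $\mathcal A_t^\perp$ is the closed span of the ranges of the operators $B_n^*B_n$. We claim that

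$$\frac1M\Big\|\mathbb E\Big[\sum_{m\le M}r(X^m)\,\Big|\,N_{<t}\Big]\Big\|^2\longrightarrow0\qquad\text{for every }r\in\mathcal A_t^\perp.\tag{7}$$

Such $r$ is centered, so the left side is at most $\|r\|^2$. By linearity and density it suffices to treat $r=B_n^*K$ with $K=B_ng$.

The kernel $K$ is symmetric and has conditional mean zero given $\sum_{i\le n}X^i$. Consequently $r(X^1)=n\,\mathbb E[K\mid X^1]$. Let $\bar K$ be the average of $K$ over all $n$-element subsets of the $M$ sources. For each subset, $N_{<t}$ is a function of its superposition and of the other sources. Hence $\mathbb E[\bar K\mid N_{<t}]=0$. The variance formula for $U$-statistics (Hoeffding, 1948) gives

$$\Big\|\bar K-\frac1M\sum_mr(X^m)\Big\|^2=O(M^{-2}).$$

So the left side of (7) is $O(1/M)$ for this $r$, and (7) follows.

Let $\Pi_t$ be the projection onto $\mathcal A_t$, and write

$$\Pi_t\lambda^1(z)=\mu(z)+N^1_{<t}(\phi(z,\cdot)).$$

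The coefficients can be chosen measurably. Indeed, the projections increase with $t$, so $z\mapsto\Pi_t\lambda^1(z)$ is measurable. The map $(t,c,q)\mapsto c+N^1_{<t}(q)$ is continuous for convergence in measure. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a Lebesgue measurable selection of $(c,q)$, which has a jointly measurable version.

Put $r_m=\lambda^m(z)-\mu(z)-N^m_{<t}(\phi(z,\cdot))$, and let $A$ be (2) with parameters $(M\mu,\phi)$. By (3),

$$\lambda(z)-A(z)=\mathbb E\Big[\sum_mr_m\,\Big|\,N_{<t}\Big].\tag{8}$$

If $N_{<t}(q)$ is square integrable, so are its independent summands. Thus (8) is orthogonal to every competing predictor, and $A$ is the least-squares predictor.

Let $\rho(z)$ and $\sigma^2(z)$ be the mean and variance of $\lambda^1(z)$. Then $\Delta^2\le M\sigma^2$, and $\Delta^2/M\to0$ by (7). Chebyshev's inequality gives $\mathbb P(\lambda<\Lambda/2)\le4\sigma^2/(M\rho^2)$. So (4) is at most

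$$\frac{2\Delta^2}{M\rho}+\frac{2\Delta\sigma}{\sqrt M\rho}\le\frac{4\sigma^2}{\rho},$$

and it tends to zero for a.e. $z$ with $\rho(z)>0$. Where $\rho=0$, both $\lambda$ and $A$ vanish. Dominated convergence, justified by (6), and Lemma 3.1 finish the proof. $\square$

If the sources are linear Hawkes processes with a common kernel, the residuals $r_m$ vanish and the approximation is exact, as in Theorem 3.1 of Xu et al. (2018a). That theorem is a stability property, and Theorem 3.3 is the corresponding limit theorem.

### 3.3 The size of the benefit

We now allow different source laws and a growing horizon. Let $T$ be an integer, in an arbitrary unit of time, and let $X_k$ be the part of a source $X$ in the block $(k-1,k]$.

**Definition 3.4.** The process $X$ is a *$(b,\varepsilon)$-source* if there are hidden states $\Xi_0,\dots,\Xi_T$, in a standard Borel space with a distinguished point $\circ$, as follows. The state $\Xi_0$ is deterministic. The law of $(X_k,\Xi_k)$ given $\mathcal F_{k-1}=\sigma(X_i,\Xi_i:i<k)$ depends only on $k$ and $\Xi_{k-1}$. Given any value of $\Xi_{k-1}$:

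* $X_k$ is regular, and its intensity summed over types is at most $b$;
* the *reset* $R_k=\{X_k=\emptyset,\ \Xi_k=\circ\}$ has probability at least $\varepsilon>0$.

A random initial state can be absorbed into the first transition. By convention, $R_{T+1}$ always occurs. No weakness of interaction is required, and the intensity may vanish. Section 4 gives examples.

We will assume that $\Lambda(z)\ge aM$ for some $a>0$, which implies $D\le b/a$. Below, $C$ denotes constants depending only on $a,b,\varepsilon$. The proof needs three facts about a single source.

**Integration by parts.** Call the last event of block $k$ *free* if $R_{k+1}$ occurs. Let $p_k(\xi,x)$ be the density of $X_k$ given $\Xi_{k-1}=\xi$, and put

$$\tilde p_k(\xi,x)=p_k(\xi,x)\,\mathbb P(R_{k+1}\mid\Xi_{k-1}=\xi,\,X_k=x).$$

The last factor lies in $[\varepsilon,1]$. For $z=(t,d)$ in block $k$ define

$$v(z)=1\{X\text{ has no event in }[t,k]\}\;1_{R_{k+1}}\;\frac{\tilde p_k(\Xi_{k-1},X_k+z)}{\tilde p_k(\Xi_{k-1},X_k)},\qquad w(z)=\mathbb Ev(z).$$

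By (1), $0\le v\le be^b/\varepsilon$. For $F\ge0$,

$$\mathbb E\sum_{z\text{ free}}F(z,X-z)=\mathbb E\int F(z,X)\,v(z)\,dz.\tag{9}$$

To check the contribution of block $k$, condition on $\mathcal F_{k-1}$. On $R_{k+1}$ the later blocks have a fixed law. Both sides then integrate $F$ against this law and $\tilde p_k(\Xi_{k-1},x+z)\,\nu(dx)\,dz$, over pairs with $z$ later than $x$. For such pairs, $\tilde p_k(\xi,x)=0$ implies $\tilde p_k(\xi,x+z)=0$, so no mass is lost.

Given the history up to an event, that event is free with probability at least $\varepsilon e^{-b}$. Thus $w$ is at least $\varepsilon e^{-b}$ times the mean intensity of $X$.

Put $\nabla_zG(x)=G(x+z)-G(x)$ and $\|F\|_v^2=\mathbb E\int F(z,X)^2v(z)\,dz$, and define

$$\delta(F)=\sum_{z\text{ free}}F(z,X-z)-\int F(z,X)\,v(z)\,dz.$$

There are at most $T$ free events, so for fixed $T$ both $\nabla$ and $\delta$ are bounded operators between the corresponding $L^2$ spaces. By (9), $\delta(F)$ is centered and

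$$\mathbb E[G(X)\,\delta(F)]=\mathbb E\int F(z,X)\,\nabla_zG(X)\,v(z)\,dz.\tag{10}$$

**Decorrelation.** We use the inequality of Ibragimov (1962): if $|\mathbb P(B\mid\mathcal F)-\mathbb P(B)|\le\psi$ almost surely for every $B\in\mathcal G$, then $|\mathrm{Cov}(V,V')|\le2\sqrt\psi\,\|V\|\|V'\|$ for $V\in L^2(\mathcal F)$ and $V'\in L^2(\mathcal G)$.

Two copies of the hidden chain can be coupled to reset together with probability at least $\varepsilon$ at each step. Covariances therefore decay geometrically. If each $V_k$ is a centered function of $(\Xi_{k-1},X_k,X_{k+1},\Xi_{k+1})$, it follows that

$$\Big\|\sum_kV_k\Big\|^2\le C\sum_k\|V_k\|^2.\tag{11}$$

For deterministic $f$, splitting $\delta(f)$ into blocks and using (9) and (11) gives

$$\|\delta(f)\|^2\le C\|f\|_2^2.\tag{12}$$

**A Poincaré inequality.** Deleting free events suffices to control every variance, uniformly in the horizon.

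**Lemma 3.5.** *There is $\gamma=\gamma(b,\varepsilon)$ such that $\operatorname{Var}G(X)\le\gamma\|\nabla G\|_v^2$ for every $(b,\varepsilon)$-source, every $T$ and every square-integrable $G$.*

*Proof.* By density we may take $G$ bounded. Let $e_k=(G(X)-G(X-z))^2$ if block $k$ has a free event $z$, and $e_k=0$ otherwise. By (9), $\|\nabla G\|_v^2=\sum_k\mathbb Ee_k$.

Consider the law of blocks $i+1,\dots,j$ given $\Xi_i=\xi$ and $R_{j+1}$. Let $\gamma_n$ be the least constant such that

$$\operatorname{Var}G\le\gamma_n\mathcal E,\qquad\mathcal E=\sum_{k=i+1}^j\mathbb Ee_k,$$

for all these laws with $j-i=n$ and all bounded functions $G$ of the events in those blocks. It suffices to bound $\sup_n\gamma_n$.

*Short intervals.* Let $\mathbb E^\xi$ denote expectation without conditioning on $R_{j+1}$. The function $g(z)=\nabla_zG(X_{<t})$ is predictable, and $G(X)-G(\emptyset)=X(g)$. Splitting $X(g)$ into a martingale and its compensator gives

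$$\operatorname{Var}G\le\varepsilon^{-1}\mathbb E^\xi[X(g)^2]\le2\varepsilon^{-1}(1+bn)\,\mathbb E^\xi[X(g^2)].$$

After an event $z$ in block $k$, with conditional probability at least $e^{-b}\varepsilon^n$ the rest of that block is empty and $R_{k+1},\dots,R_{j+1}$ all occur. In that case $e_k=g(z)^2$. Hence $\mathbb E^\xi[X(g^2)]\le e^b\varepsilon^{-n}\mathcal E$, and

$$\gamma_n\le2(1+bn)e^b\varepsilon^{-n-1}.$$

*Long intervals.* Let $n$ be large, $\ell=\lfloor\sqrt n\rfloor$ and $\mathbb EG=0$. The interval $(i+n/4,\,i+3n/4]$ contains at least $\sqrt n/4$ disjoint windows of $\ell$ blocks. Choose one, $(s,s+\ell]$, that contributes at most $4\mathcal E/\sqrt n$ to $\mathcal E$.

Let $\tau$ be the last reset in this window. Let $\mathcal G$ reveal $\tau$ and the path after $\tau$, or the whole path if the window has no reset. Put

$$G_1=\mathbb E[G\mid\mathcal F_s],\qquad G_2=\mathbb E[G\mid\mathcal G],\qquad\gamma'=\max_{n'\le3n/4}\gamma_{n'}.$$

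Given $\mathcal F_s$, the blocks after $s$ have a law of the kind under consideration. The same holds for the blocks before $\tau$ given $\mathcal G$. Only blocks in the window can be counted twice, so

$$\|G-G_1\|^2+\|G-G_2\|^2\le\gamma'(1+4/\sqrt n)\,\mathcal E.\tag{13}$$

Conditioned on $R_{j+1}$, the chain is still Markov and resets with probability at least $\varepsilon^2$ at each step. Couple its continuations from two histories at time $s$ so that they reset together with this probability and agree afterwards. If they do so within the window, $\mathcal G$ cannot distinguish them. Ibragimov's inequality gives

$$\mathbb E[G_1G_2]\le\theta\|G_1\|\|G\|,\qquad\theta=2(1-\varepsilon^2)^{\ell/2}.$$

Since $\|G_1\|^2=\mathbb E[G_1(G-G_2)]+\mathbb E[G_1G_2]$, we get $\|G_1\|\le\|G-G_2\|+\theta\|G\|$. Together with $\|G\|^2=\|G-G_1\|^2+\|G_1\|^2$, this shows that $(1-\theta)^2\|G\|^2$ is at most the left side of (13).

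Therefore $\gamma_n\le(1+5/\sqrt n)\gamma'$ for $n\ge n_0(\varepsilon)$. On iteration the lengths decrease geometrically, so the product of these factors is bounded. The short-interval estimate covers $n<n_0$. $\square$

**Theorem 3.6.** *Let $N^1,\dots,N^M$ be independent $(b,\varepsilon)$-sources, possibly with different laws, and suppose that $\Lambda(z)\ge aM$ for a.e. $z$. Let $P$ be the law of their superposition. Its least-squares Hawkes process $Q$ exists and is determined by the first two moment measures of $P$. Moreover,*

$$\mathbb E\big(\lambda(z)-A(z)\big)^2\le C\quad\text{for a.e. }z,\qquad H^2(P,Q)\le C\,\frac TM,$$

*where $C$ depends only on $a,b,\varepsilon$.*

*Proof.* Write $v_m,w_m,\delta_m$ for the objects attached to source $m$. Then $W=\sum_mw_m\ge M/C$ a.e.

*Step 1: the predictor.* For $f\in L^2(dz)$, (10) and (12) give

$$\int f^2W\,dz=\mathbb E\Big[N(f)\sum_m\delta_m(f)\Big]\le C\sqrt{M\operatorname{Var}N(f)}\;\|f\|_2.$$

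Hence $\operatorname{Var}N(f)\ge M\|f\|_2^2/C$. Bounded intensities make $f\mapsto N(f)$ continuous into $L^2$. Conversely, if $N(q)$ is square integrable, boundedness of $\nabla$ gives $\int q^2W\,dz<\infty$, so $q\in L^2(dz)$.

The predictors thus form a closed space, and the projection has unique coefficients. They are measurable as in Theorem 3.3. The normal equations involve only first and second moment measures, because $\mathrm{Cov}(\lambda(z),N(f))\,dz=\mathrm{Cov}(N(dz),N(f))$ when $f$ is supported before $z$.

*Step 2: representing the residuals.* Fix $z_0=(t_0,d_0)$, and let $r_m$ be the centered version of $\lambda^m(z_0)-N^m_{<t_0}(\phi(z_0,\cdot))$. Then (8) holds at $z_0$. The sum $\sum_mr_m$ is orthogonal to all predictors, so

$$\sum_m\|r_m\|^2\le\operatorname{Var}\sum_m\lambda^m(z_0)\le Mb^2.$$

This proves the first bound when $M$ is below any fixed constant. We may therefore assume that $W_m=W-w_m\ge M/C$ for every $m$.

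By Lemma 3.5 and the Riesz representation theorem, there are functions $u_m=u_m(z,N^m)$ with $\|u_m\|_{v_m}^2\le\gamma\|r_m\|^2$ such that

$$\mathbb E[r_mG(N^m)]=\mathbb E\int u_mv_m\,\nabla_zG(N^m)\,dz\tag{14}$$

for all square-integrable $G$. We use only functions $G$ of the events before $t_0$, so we may set $u_m=0$ at times $t\ge t_0$. Put $\bar u_m(z)=\mathbb E[u_mv_m]$. Taking $G(x)=x(f)$ in (14) and summing over $m$, orthogonality gives the first of the relations

$$\sum_m\bar u_m=0\quad\text{a.e.},\qquad S:=\sum_m\|u_m\|_{v_m}^2\le CM.\tag{15}$$

*Step 3: moving an event between sources.* Let $G=G(N_{<t_0})$ be bounded. The increment $\nabla_zG$ is the same whichever source receives $z$. Apply (14) with the other sources held fixed, and insert

$$1=\sum_{l\ne m}\frac{v_l}{W_m}-\sum_{l\ne m}\frac{v_l-w_l}{W_m}$$

into the integral. Use (10) in source $l$ for the first sum, and in source $m$ for the second. Summing over $m$ yields

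$$\mathbb E\Big[G\sum_mr_m\Big]=\mathbb E\big[G\,(J_1+J_2-J_3)\big],\tag{16}$$

where

$$J_1=\sum_l\delta_l(f_l),\qquad f_l=\sum_{m\ne l}\frac{\bar u_m}{W_m},$$

$$J_2=\sum_m\sum_{l\ne m}\delta_l\Big(\frac{u_mv_m-\bar u_m}{W_m}\Big),\qquad J_3=\sum_m\sum_{l\ne m}\delta_m\Big(\frac{u_m(v_l-w_l)}{W_m}\Big).$$

*Step 4: the three terms.* By (15),

$$f_l=\sum_m\frac{\bar u_mw_m}{WW_m}-\frac{\bar u_l}{W_l}.$$

Since $\|\bar u_m\|_2^2\le C\|u_m\|_{v_m}^2$, independence and (12) give $\|J_1\|^2\le C\sum_l\|f_l\|_2^2\le CS/M^2$.

Each summand of $J_2$ or $J_3$ depends on two sources, and has mean zero in either one when the other is fixed. Summands belonging to different unordered pairs are therefore orthogonal. Each has second moment at most $C\|u_m\|_{v_m}^2/M^2$. For $J_2$, this follows by conditioning on source $m$ and applying (12) in source $l$.

For $J_3$, condition on source $m$ and split the summand into its block contributions $V_k$. As functions of source $l$, these satisfy the hypothesis of (11). A block contains at most one free event of source $m$, so

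$$V_k^2\le\frac C{M^2}\Big(\sum_{z\text{ free in block }k}u_m(z,N^m-z)^2+\int_{\text{block }k}u_m^2v_m\,dz\Big).$$

Now (11) and (9) give the asserted bound.

It follows that $\|J_2\|^2+\|J_3\|^2\le CS/M\le C$. Taking the supremum in (16) over $\|G\|\le1$ and using (8) proves $\Delta(z_0)\le C$.

*Step 5: the distance.* By (3) and Jensen's inequality, $\mathbb E(\lambda-\Lambda)^4\le3M^2b^4$. Hence

$$\mathbb P(\lambda<\Lambda/2)\le C/M^2.\tag{17}$$

The right side of (4) is thus at most $C/M$. Integrate over $z$ and apply Lemma 3.1. $\square$

The intensity of the superposition has size $M$ and typically fluctuates by $\sqrt M$. Theorem 3.6 says that a linear function of the past reproduces it up to an error of order one, however long that past is.

### 3.4 The limit and the cost of the benefit

Third moments prevent a faster rate, even if the Hawkes parameters are chosen freely for each $M$ and $T$. For a single source $X$, let $r_z$ be its intensity at $z$ minus its least-squares predictor. Write $\bar X(f)=X(f)-\mathbb EX(f)$.

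**Theorem 3.7.** *In Theorem 3.6, let the sources be copies of $X$. Suppose that there are $\eta>0$ and a set $B\subset\mathcal Z$ of measure at least $\eta T$ with the following property. For each $z=(t,d)\in B$, some $f$ with $|f|\le1$, supported at times in $(t-1/\eta,t)$, satisfies*

$$\big|\mathbb E[r_z\bar X(f)^2]\big|\ge\eta.\tag{18}$$

*Then there are $c>0$ and $M_0$, depending only on $a,b,\varepsilon,\eta$, such that for $M\ge M_0$,*

$$c\min\Big(1,\frac TM\Big)\le\inf_{\mu',\phi'}H^2\big(P,HP(\mu',\phi')\big)\le C\min\Big(1,\frac TM\Big).$$

*Proof.* Only the lower bound is needed. Remove from $B$ the null set where (3) or Theorem 3.6 fails. We claim that there is $c_0>0$ such that, for all large $M$,

$$\mathbb P\big(|\lambda(z)-A'|\ge c_0\big)\ge c_0\tag{19}$$

for every $z\in B$ and every $A'=c'+N_{<t}(q)$. No integrability of $A'$ is assumed.

Otherwise there is a sequence of instances, with the same constants and $M\to\infty$, in which $\lambda(z)-A'\to0$ in probability. Put $Z=\lambda(z)-A(z)$ and $V=\bar N(f)/\sqrt M$. By (8), independence and Theorem 3.6,

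$$\mathbb EZ=0,\qquad\mathbb EZ^2\le C,\qquad|\mathbb E[ZV^2]|=|\mathbb E[r_z\bar X(f)^2]|\ge\eta.$$

The variable $X(|f|)$ is stochastically dominated by a Poisson variable of mean $b/\eta$. Thus $V$ has bounded sixth moments, and its subsequential limits are centered Gaussian by Lyapunov's theorem. Pass to a subsequence along which $(Z,V)$ converges in law to $(Z_*,V_*)$. By Hölder's inequality, $ZV^2$ is bounded in $L^{6/5}$. Therefore $\mathbb EZ_*=0$ and $|\mathbb E[Z_*V_*^2]|\ge\eta$.

The pair $(A'-A(z),V)$ has the same limit, and it is a sum of $M$ i.i.d. vectors. So the limit is infinitely divisible. Its second marginal is Gaussian, which forces its Lévy measure to lie on the first coordinate axis. Hence $Z_*$ is a multiple of $V_*$ plus an independent centered variable. This gives $\mathbb E[Z_*V_*^2]=0$, a contradiction, and proves (19).

Now let $A'_+$ be the intensity of any Hawkes process. By (17) and (19), for large $M$ and each $z\in B$, with probability at least $c_0/2$ we have both $aM/2\le\lambda\le bM$ and $|\lambda-A'|\ge c_0$. On this event $(\sqrt\lambda-\sqrt{A'_+})^2\ge2c_1/M$, for a constant $c_1>0$.

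Let $L\in[0,1]$ be the fraction of $B$ on which the event occurs. Then $\mathbb EL\ge c_0/2$ and $1\wedge h\ge L\min(1,c_1\eta T/M)$. Lemma 3.1 gives the lower bound. $\square$

The next statement describes what a learner gains and loses through superposition.

**Corollary 3.8.** *Let $(P_\theta)$ be a measurable family of superpositions satisfying Theorem 3.6 with common constants, and let $(Q_\theta)$ be their least-squares Hawkes processes. Suppose that $n$ independent superposed sequences are observed, and put $\kappa=\sqrt{2CnT/M}$.*

1. *For any learning rule and any loss in $[0,1]$, the risks under $P_\theta$ and $Q_\theta$ differ by at most $\kappa$.*
2. *For any prior, the posterior computed with the Hawkes likelihood is within $2\kappa$ of the exact posterior, in expected total variation.*
3. *If $P_\theta$ and $P_{\theta'}$ have the same first two moment measures, the two error probabilities of any test between them sum to at least $1-2\kappa$.*

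*Proof.* Squared Hellinger distance is subadditive over products, so $P_\theta^{\otimes n}$ and $Q_\theta^{\otimes n}$ are within $\kappa$ in total variation. This proves the first claim. It also proves the third, since there $Q_\theta=Q_{\theta'}$.

For the second, the two joint laws of parameter and data are within $\kappa$, and so are their data marginals. Combine the true data marginal with the Hawkes posterior. The resulting law is within $\kappa$ of the Hawkes joint law, hence within $2\kappa$ of the true joint law. The latter distance is exactly the expected distance between the posteriors. $\square$

When $nT=o(M)$, the sum over source assignments can therefore be replaced by the explicit likelihood (1)–(2). The cost is that every feature of the sources beyond second order becomes undetectable.

## 4 Examples

### 4.1 Standard source models

**Users with different kernels.** Draw each user's model independently from a population. Suppose that the total intensity of a user is at most $b(1+|X_{<t}|)$ and that the population mean intensity is bounded below. The count is dominated by a Yule process, so (6) holds. This covers linear and Lipschitz nonlinear Hawkes models with uniformly bounded individual parameters. Their superposition is asymptotically a single Hawkes process, although the users share no kernel.

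The next four classes satisfy Definition 3.4. Theorem 3.6 applies to any mixture of them with common constants and average intensity bounded below.

**Arbitrary memory on a fixed horizon.** Any regular process with total intensity at most $b$ becomes a $(bT,e^{-bT})$-source when the horizon is treated as one block. The rate $1/M$ therefore needs no structural assumption when $T$ is fixed.

**Finite memory.** If the total intensity is at most $b$ and the intensity depends only on the last unit of time, take $\Xi_k=X_k$, $\circ=\emptyset$ and $\varepsilon=e^{-b}$.

**Markov modulation.** For a Poisson process modulated by a finite irreducible Markov chain, take $\Xi_k$ to be the state of the chain at time $k$, and let $\circ$ be any state.

**Renewal processes.** Suppose that the hazard $g$ is at most $b_0$, and at least $a_0>0$ at ages $s\ge1/2$. This allows a refractory period. Let

$$\pi'=\tfrac{a_0}{4}(1-\pi)1\{s\ge\tfrac12\}-(2b_0-g)\pi,\qquad\pi(0)=0,$$

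so that $0\le\pi\le a_0/(4b_0)$. After each event, declare the source idle. An idle source fires at rate $(g-2b_0\pi)/(1-\pi)\in[0,b_0]$, and from age $1/2$ it becomes armed at rate $a_0/4$. An armed source fires at rate $2b_0$.

The forward equations show that $\pi(s)$ is the probability of being armed at age $s$, and that the overall hazard is $g$. Take $\Xi_k$ to be the age when idle and $\circ$ when armed. Definition 3.4 then holds with $b=2b_0$ and $\varepsilon=e^{-2b_0}(1-e^{-a_0/8})$.

### 4.2 Application to on–off traffic

Let $D=1$. Each source is conditionally Poisson with a stationary rate $Y_t\in\{a-\sigma,a+\sigma\}$, where $0<\sigma\le a$, and $Y$ switches at rate $\beta/2>0$. Thus $\mathrm{Cov}(Y_s,Y_t)=\sigma^2e^{-\beta|t-s|}$. The second moments are those of an Ornstein–Uhlenbeck signal observed in white noise of variance rate $a$. The least-squares predictor is therefore the Kalman–Bucy filter:

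$$\phi(t,s)=k(s)\exp\Big(-\int_s^t(\beta+k(u))\,du\Big),\qquad k'=2\beta\Big(\frac{\sigma^2}a-k\Big)-k^2,\quad k(0)=\frac{\sigma^2}a.$$

The gain $k$ decreases to $\alpha=\sqrt{\beta^2+2\beta\sigma^2/a}-\beta$. The kernel and the baseline $Ma(1-\int_0^t\phi(t,s)\,ds)$ are positive, so no rectification occurs. As the initial transient decays, the coefficients converge to those of the familiar exponential model

$$A(t)=\frac{Ma\beta}{\alpha+\beta}+\sum_{t_i<t}\alpha e^{-(\alpha+\beta)(t-t_i)}.$$

To check (18), write $Y(f)=\int fY\,ds$ and $\phi=\phi(t,\cdot)$. The centered third moments of $Y$ vanish by symmetry. Conditioning on $Y$ gives, for $f$ supported before $t$,

$$\mathbb E[r_t\bar X(f)^2]=\mathrm{Cov}(Y_t,Y(f^2))-a\!\int\!\phi f^2\,ds-\mathrm{Cov}(Y(\phi),Y(f^2))-2\,\mathrm{Cov}(Y(\phi f),Y(f)).$$

The first three terms cancel by the normal equation for $X(f^2)$. For $t\ge1$ and $f=1_{(t-1,t)}$, the last term has absolute value at least $2\alpha\sigma^2e^{-2\beta-\sigma^2/a}$.

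Theorem 3.7 now applies for all $T\ge2$. For large $M$, the squared Hellinger distance from pooled on–off traffic to the Hawkes class has exact order $\min(1,T/M)$. In contrast, the variance-to-mean ratio of the count on $(0,1]$ is a constant greater than one. By the central limit theorem, the distance to the Poisson class stays bounded away from zero already at $T=1$.

No event triggers another in this example. Yet while $T=o(M)$, no test can asymptotically distinguish the pooled stream from a self-exciting one.

## 5 Conclusions and Future Work

Hawkes processes describe large superpositions of general point processes in total variation. The approximating kernel is the one found by least squares. For sources that reset, the squared Hellinger error is at most of order $T/M$, and a nonzero third-order residual makes this order exact. Superposition thus removes model misspecification, and a good Hawkes fit to pooled data is not by itself evidence of excitation.

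Several questions remain. For unbounded intensities we prove convergence without a rate, and for general infinite memory we do not obtain linear dependence on the horizon. The constants in Theorem 3.6 are far from optimized. Finally, Theorem 3.7 suggests that intensities polynomial in the past could match higher moments and give smaller powers of $M$.
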